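# Divergence sets of the inertial proximal method for maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial proximal method with constant parameters,

$$x^{k+1}-x^k-\alpha(x^k-x^{k-1})+\lambda A(x^{k+1})\ni 0,\qquad 0\le\alpha<1,\quad\lambda>0,$$

is known to converge weakly for every maximal monotone operator $A$ with a zero when $\alpha<1/3$. We fix the operator and study the set of pairs $(\alpha,\lambda)$ for which convergence fails from some starting points. In a separable infinite-dimensional Hilbert space, the sets that occur are exactly the analytic subsets of $]1/3,1[\,\times\,]0,\infty[$. For $\beta$-cocoercive operators they are exactly the analytic subsets of the region $\lambda(3\alpha-1)>2\beta(1-\alpha)^2$. In particular, the method may diverge for one pair of parameters and converge linearly for all the others. An approximate version, for compact sets of parameters, holds in finite dimension with strongly monotone Lipschitz operators. Thus, even there, reducing the inertia can destroy global convergence.

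**Key words:** Hilbert space, monotone operator, inertial proximal iteration, choice of parameters, divergence, analytic set.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $A:H\to\mathcal P(H)$ is a maximal monotone operator whose set of zeros $S:=A^{-1}(\{0\})$ is nonempty. To find a point of $S$, Alvarez and Attouch [2] discretized a damped oscillator and obtained the inertial proximal method. With constant parameters $\alpha\in[0,1[$ and $\lambda>0$, it reads

$$x^{k+1}=(I+\lambda A)^{-1}\big(x^k+\alpha(x^k-x^{k-1})\big).\tag{1}$$

They proved weak convergence to a point of $S$ when $\sum\alpha|x^k-x^{k-1}|^2<\infty$, and showed that this condition is automatic for $\alpha<1/3$. Their article ends by asking for a theory that would guide the choice of the parameters.

In this article we determine how far such a theory can go for constant parameters and a given operator. Define the *divergence set*

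$$\mathcal D(A):=\{(\alpha,\lambda)\in[0,1[\,\times\,]0,\infty[\;:\ \text{some sequence satisfying (1) does not converge weakly to a point of }S\}.$$

One might expect each operator to have, for each $\lambda$, a critical inertia below which the method converges and above which it fails. This is true for matrices (Remark 2.1), and $\mathcal D(A)$ is empty for subdifferentials [1]. We show that in general nothing of the kind holds. For $\beta\ge0$ put

$$\Omega_\beta:=\{(\alpha,\lambda)\in[0,1[\,\times\,]0,\infty[\;:\ \lambda(3\alpha-1)>2\beta(1-\alpha)^2\},$$

so that $\Omega_0=\,]1/3,1[\,\times\,]0,\infty[$. Our main result (Theorem 2.2) is the following; the case $\beta=0$ is that of arbitrary maximal monotone operators.

*In a separable infinite-dimensional Hilbert space, the divergence sets of $\beta$-cocoercive maximal monotone operators with a zero are exactly the analytic subsets of $\Omega_\beta$.*

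Every Borel set is analytic. So there is an operator for which $(1/2,1)$ is the only bad pair, and another for which $(0.9,1)$ is the only good pair in $\Omega_0$. For a third, an inertia $\alpha>1/3$ is good if and only if it is rational. Global convergence at some parameters, even at a linear rate, therefore implies nothing about any other point of $\Omega_0$.

In finite dimension we prove a weaker statement (Theorem 2.1): divergence on a compact subset of $\Omega_\beta$ and linear convergence on a disjoint compact set can be prescribed together, with a strongly monotone Lipschitz operator. The dimension depends on the two sets.

Earlier work describes the parameters that are safe for a whole class of operators. Convergence when $\lambda(3\alpha-1)<2\beta(1-\alpha)^2$ follows from the results on relaxed inertial iterations in [3, 11]; we give a short proof that includes equality. For the oscillator with damping $\gamma$, Attouch and Maingé [4] proved convergence when $\beta\gamma^2>1$ and showed by a planar linear example that this condition is sharp. For the explicit heavy ball method, cycles were constructed in [10, 7]. These counterexamples exhibit failure at given parameters. Our difficulty is to obtain, for the same operator, convergence from all starting points at all the remaining parameters. We know of no earlier operator for which lowering $\alpha$ destroys the global convergence of (1).

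The construction uses long chains of stable scalar equations, each driven by the previous one. That such chains can amplify a disturbance is a familiar effect of non-normality [14], known in control theory as string instability [13]. We combine it with a nonlinear filter that lets a pulse through only when $(\alpha,\lambda)$ is near a prescribed value, and we place these devices on the nodes of a tree. The form of the main result has a precedent in Kaufman's description of point spectra of Banach space operators by analytic sets [8].

## 2 Divergence sets

### 2.1 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for scalar products and norms. An operator $A$ is *$\beta$-cocoercive* if $\langle y-y',x-x'\rangle\ge\beta|y-y'|^2$ whenever $y\in A(x)$ and $y'\in A(x')$. If $T$ is nonexpansive and $a>0$, then $a(I-T)$ is maximal monotone and $1/(2a)$-cocoercive. The graph of a maximal monotone operator is sequentially closed for the weak $\times$ strong topology, and $(I+\lambda A)^{-1}x$ is continuous in $(\lambda,x)$; see [5].

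Opial's lemma [12] states that $x^k$ converges weakly to a point of a nonempty set $S$ if $\lim|x^k-z|$ exists for each $z\in S$ and all weak cluster points lie in $S$.

A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Borel sets, their projections, and finite intersections of analytic sets are analytic [9].

**Proposition 2.1** *Let $\beta\ge0$ and let $A$ be maximal monotone and $\beta$-cocoercive, with $S\neq\emptyset$. Then $\mathcal D(A)\subset\Omega_\beta$. If $H$ is separable, $\mathcal D(A)$ is analytic.*

*Proof.* We follow [2], keeping a second difference that is discarded there. For $\alpha=1/3$ and $\beta=0$, the resulting identity is the one behind the $G$-stability of the two-step backward differentiation formula [6].

Let $(\alpha,\lambda)\notin\Omega_\beta$ and $z\in S$. Put $c=2\beta/\lambda$, $\varphi_k=|x^k-z|^2$, $\Delta^k=x^k-x^{k-1}$ and $v^k=\Delta^k-\alpha\Delta^{k-1}$. Since $-v^k\in\lambda A(x^k)$, we have $2\langle v^k,x^k-z\rangle+c|v^k|^2\le0$. After expansion, this is

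$$W_k-W_{k-1}+\big[1-3\alpha+c(1-\alpha)^2\big]|\Delta^k|^2+\alpha(1+c)|\Delta^k-\Delta^{k-1}|^2\le0,$$

where $W_k=\varphi_k-\alpha\varphi_{k-1}+\alpha(2+c(1-\alpha))|\Delta^k|^2$. The bracket is nonnegative, so $W_k$ is nonincreasing. Hence $\varphi_k\le\alpha\varphi_{k-1}+W_1$, the sequence $\{x^k\}$ is bounded, and $W_k$ converges.

If $\alpha=0$, we get $\Delta^k\to0$ directly. Otherwise $\Delta^k-\Delta^{k-1}\to0$, so $n\Delta^k=x^{k+n}-x^k+o(1)$ for each fixed $n$, and boundedness again gives $\Delta^k\to0$. Thus $\varphi_k-\alpha\varphi_{k-1}$ converges, and so does $\varphi_k$. As $v^k\to0$, the weak cluster points lie in $S$, and Opial's lemma applies.

Now let $H$ be separable. Each iterate depends continuously on the parameters and the starting points. Weak convergence means boundedness together with convergence of each coordinate in an orthonormal basis. This is a Borel condition, the weak limit is a Borel function where it exists, and $S$ is closed. So $\mathcal D(A)$ is the projection of a Borel set. $\square$

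**Remark 2.1** For a monotone matrix and fixed $\lambda$, the good values of $\alpha$ form an interval. The eigenvalue $0$ is semisimple and harmless. If $w\ne0$ is an eigenvalue of $\lambda A$ and $X=1+w$, the corresponding components converge if and only if both roots of $Xr^2-(1+\alpha)r+\alpha$ lie in the open unit disc. By the Schur–Cohn test, this means

$$\chi(\alpha):=\frac{|X|^2-\alpha^2}{(1+\alpha)|X-\alpha|}>1.$$

At a point where $\chi=1$, the number $X$ is not real and

$$\chi'(\alpha)=\frac{(1+3\alpha)(\cos\arg(X-\alpha)-1)}{(1+\alpha)|X-\alpha|}<0.$$

So stability, once lost, is never recovered.

### 2.2 Cells

Fix $a>0$. Our operators will be built from maps $A=a(I-T)$. Write $p=(\alpha,\lambda)$, which we allow to range over $\Pi:=[0,1]\times\,]0,\infty[$. From now on sequences are numbered from $k=-2$, and their first two terms are called the *initial values*. Iteration (1) becomes

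$$D_px^k:=d_0x^k+d_1x^{k-1}+d_2x^{k-2}=T(x^k),\qquad k\ge0,\tag{2}$$

where

$$d_p(s)=d_0+d_1s+d_2s^2:=1+\frac{(1-s)(1-\alpha s)}{\lambda a}.$$

Note that $d_0>1$, $d_0>d_2\ge0>d_1$ and $d_0+d_1+d_2=1$, and that these coefficients determine $p$. For $|s|\le1$, each of $1-s$ and $1-\alpha s$ is zero or has positive real part. Therefore

$$d_p(s)\notin\,]-\infty,0]\qquad(|s|\le1).\tag{3}$$

Write $1/d_p(s)=\sum_{k\ge0}h_ks^k$. Solutions of $D_px^k=0$ are called *free*. A solution of $D_px^k=y^k$ is the sum of the convolution $h*y$ and the free solution with the same initial values.

**Lemma 2.1**

(a) *There are $C$ and $\omega<1$, depending only on a positive lower bound for $\lambda a$, such that $|h_k|\le C\omega^k$ and free solutions satisfy $|x^k|\le C\omega^k\max(|x^{-2}|,|x^{-1}|)$.*

(b) *Given a compact $Q\subset\Pi$ and $\varepsilon>0$, there is a real polynomial $\pi$ such that $\|\pi(h)-d\|_{\ell^1}\le\varepsilon$ for all $p\in Q$. Here powers are convolution powers and $d=(d_0,d_1,d_2,0,\dots)$.*

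(c) *If $p\in\Omega_{1/(2a)}$, there is $s_0\in\mathbb C$ with $0<|s_0|<1$ and $0<|d_p(s_0)|<1$.*

*Proof.* (a) With $\mu=1/(1+\lambda a)$, the free equation is

$$x^k=\mu\big((1+\alpha)x^{k-1}-\alpha x^{k-2}\big).\tag{4}$$

For $\alpha\in[0,1]$ and $0\le\mu\le\mu_0<1$, its companion matrices form a compact family. Their spectral radii are less than $1$ by (3), so their powers decay geometrically and uniformly. The sequence $h$ satisfies (4) for $k\ge1$, with $h_{-1}=0$ and $h_0=1/d_0$.

(b) By (3) and compactness, there is $r>1$ such that $\{1/d_p(s):p\in Q,\ |s|\le r\}$ is a compact subset of $\mathbb C\,\setminus\,]-\infty,0]$. By Runge's theorem, $1/z$ is a uniform limit of polynomials on this set, and by symmetry they can be taken real. Apply Cauchy's estimates on $|s|=r$ to $\pi(1/d_p(s))-d_p(s)$.

(c) With $c=\cos\theta$,

$$|d_p(e^{i\theta})|^2-1=\frac{2(1-c)}{(\lambda a)^2}\Big[\lambda a(1-\alpha-2\alpha c)+1+\alpha^2-2\alpha c\Big].$$

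At $c=1$ the bracket equals $(1-\alpha)^2-\lambda a(3\alpha-1)<0$. Take a small $\theta\ne0$ and move $e^{i\theta}$ slightly into the disc. $\square$

A *precell* is a pair of maps $G:\mathbb R\times\mathbb R^m\to\mathbb R^m$ and $g:\mathbb R^m\to[0,\infty[$, with $G(0,0)=0$, $g(0)=0$ and $g$ bounded, such that:

(C1) $G_j(u,z)$ depends only on $u,z_1,\dots,z_{j-1}$.

(C2) For some $q<1$, called the *modulus*, and all $u,u',z,z'$,
$$|G(u,z)-G(u',z')|^2+|g(z)-g(z')|^2\le|u-u'|^2+q^2|z-z'|^2.$$

It is a *cell with threshold $\varepsilon>0$* if moreover:

(C3) $G(0,z)=0$ and $g(z)=0$ whenever $|z|\le\varepsilon$.

A *run* at $p$ with *input* $\{u^k\}$ is a solution of $D_pz^k=G(u^k,z^k)$, $k\ge0$. Its *output* is $\{g(z^k)\}$. By (C1), the input and the initial values determine exactly one run. It is *from rest* if the initial values vanish.

**Lemma 2.2** *Given a precell and a compact $Q\subset\Pi$, there are $C$ and $\omega<1$ with the following property. If $z$ is a run at $p\in Q$ with input $u$, and $D_p\bar z^k=G(u^k,\bar z^k)+e^k$ for $k\ge0$, then*

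$$|z^k-\bar z^k|\le C\omega^k\max_{l=-2,-1}|z^l-\bar z^l|+C\sup_l|e^l|.$$

*In particular, bounded inputs give bounded runs, and a run whose input is eventually zero tends to $0$ geometrically.*

*Proof.* Let $\eta$ be the maximum above. By Lemma 2.1(a), (C1) and (C2), there are $C_0$ and $\omega_0<1$ such that

$$|z_j^k-\bar z_j^k|\le C_0\omega_0^k\eta+C_0\sum_{l=0}^k\omega_0^{k-l}\Big(|e^l|+\sum_{i<j}|z_i^l-\bar z_i^l|\Big).$$

Fix $\omega\in\,]\omega_0,1[$ and argue by induction on $j$. For the last assertions take $\bar z=0$, after a translation of time if necessary. $\square$

A *pulse of height $b$ at time $t$* is the sequence equal to $b$ at $k=t$ and to $0$ elsewhere. Let $Q\subset\Pi$ be compact. We need two properties of cells.

- A cell *transmits $b$ to $b'$ with delay $\tau\ge1$ on $Q$* if there is $\eta>0$ such that the following holds for all $p\in Q$. Every run whose initial values have norm at most $\eta$, and whose input is the pulse $b$ at time $0$, has as output the pulse $b'$ at time $\tau$, and satisfies $z^k\ne0$ for $0\le k\le\tau$.

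- A cell *blocks $Q$ with tolerance $\eta>0$* if, for every run at any $p\in Q$ with bounded input, the output is eventually zero, and is identically zero when the initial values have norm at most $\eta$.

Three operations produce new cells without increasing the largest modulus.

*Dilation* by $c>0$ replaces $G,g$ by $cG(\cdot/c,\cdot/c)$, $cg(\cdot/c)$. It multiplies heights, thresholds and tolerances by $c$.

*Reduction* multiplies $g$, and hence the output, by a constant in $]0,1]$.

*Connection in series* uses the output of one cell as the input of another. Adding the two inequalities gives (C2), and the smaller threshold serves in (C3). If the cells transmit $b$ to $b'$ and $b'$ to $b''$ on $Q$, the series transmits $b$ to $b''$ on $Q$ and the delays add. Indeed, by Lemma 2.2 the second cell stays as small as we wish while it waits for its pulse. If the last cell blocks $Q$, so does the series.

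Let $\theta_\varepsilon$ act on each coordinate by $t\mapsto\operatorname{sign}(t)(|t|-\varepsilon)_+$, and put $G^\varepsilon(u,z):=G(u,\theta_\varepsilon z)$. This preserves (C1) and (C2), and $|G^\varepsilon-G|\le\varepsilon\sqrt m$.

**Lemma 2.3** *Let $\bar z$ be the run of a precell $(G,g)$ at $p_0$, from rest, with the pulse $1$ at time $0$ as input. Suppose that its output is the pulse $b$ at time $\tau\ge1$, that $\bar z^k\ne0$ for $0\le k\le\tau$, and that, for some $r>0$, $g$ is constant on each ball $B(\bar z^k,r)$. Then, for all small $\varepsilon$, $(G^\varepsilon,g)$ is a cell that transmits $1$ to $b$ with delay $\tau$ on a compact neighborhood of $p_0$.*

*Proof.* Since $\bar z^k\to0$, the function $g$ vanishes near $0$, which gives (C3). The bounded sequence $\bar z$ solves the equation of a run of $G^\varepsilon$ at $p$ up to an error $O(\varepsilon+|p-p_0|)$. The constants in the proof of Lemma 2.2 depend only on $m$ and $Q$. Hence runs of $G^\varepsilon$ with the same input and initial values of norm at most $\eta$ stay within $O(\eta+\varepsilon+|p-p_0|)$ of $\bar z$. $\square$

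### 2.3 Amplifiers and filters

We use the cutoff $\psi(t):=\min\{1,(2-t)_+\}$.

**Lemma 2.4 (Amplifier)** *Let $p_0\in\Omega_{1/(2a)}$. There are a compact neighborhood $U\subset\Omega_{1/(2a)}$ of $p_0$ and a cell of modulus $q\in[1/2,1[$ that transmits $1$ to $2$ on $U$. Moreover, there is $s_0$ with $0<|s_0|<1$ such that $|d_p(s_0)|<q$ for all $p\in U$.*

*Proof.* We work at $p_0$. Take $s_0$ from Lemma 2.1(c), and put $q_0=|d_{p_0}(s_0)|$, $q=(1+q_0)/2$ and $R=2(q^2-q_0^2)^{-1/2}$. Consider first the infinite chain

$$G_1(u,z)=u,\qquad G_j(u,z)=q_0z_{j-1}\quad(j\ge2),$$

started from rest and driven by the pulse $1$ at time $0$. The generating functions $Z^k(\zeta)=\sum_jz_j^k\zeta^{j-1}$ satisfy

$$(d_0-q_0\zeta)Z^k+d_1Z^{k-1}+d_2Z^{k-2}=u^k.$$

They are rational with no pole in $|\zeta|\le1$, so $z^k\in\ell^2$.

Let $r_1,r_2$ be the roots of $(d_0-q_0\zeta)r^2+d_1r+d_2$. At the point $\zeta=d_{p_0}(s_0)/q_0$ of the unit circle, one root is $1/s_0$. On the whole circle, $|r_1r_2|\le d_2/(d_0-1)=\alpha_0<1$. Hence there are an arc of the circle and $r_*>1$ such that $|r_1|\ge r_*$ and $|r_2|<1$ on this arc. There

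$$Z^k=\frac{r_1^{k+1}-r_2^{k+1}}{(d_0-q_0\zeta)(r_1-r_2)},\qquad k\ge-1.$$

Thus $z^k\ne0$ for $k\ge0$, and Parseval's identity gives $c>0$ such that

$$|z^k-z^l|\ge c\big((r_*-1)r_*^k-2\big),\qquad-1\le l<k.$$

Choose $\tau\ge1$ so large that $|z^k-z^\tau|>4R$ for all $k\ge-1$ other than $\tau$. In particular, $|z^\tau|>4R$.

The first $m$ coordinates $\bar z^k$ of $z^k$ form a run of the chain of length $m$. Choose $m$ with $|\bar z^\tau|>4R$. As $\bar z^k\to0$, we have $|\bar z^k-\bar z^\tau|\ge3R$ for all but finitely many $k$. Increasing $m$ preserves these inequalities. It also secures them for the remaining $k\ne\tau$, and makes $\bar z^0,\dots,\bar z^\tau$ nonzero.

Put $g(z)=2\psi(|z-\bar z^\tau|/R)$. Then (C2) holds because $q_0^2+4/R^2=q^2$, and Lemma 2.3 applies with $r=R$. The last assertion follows by shrinking $U$. $\square$

The next cell has to recognize the parameters although its definition cannot refer to them, and no input may deceive it. It does so by computing moments of a signed measure whose three weights are $d_0,d_1,d_2$.

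**Lemma 2.5 (Filter)** *Let $p_0\in\,]0,1[\,\times\,]0,\infty[$ and let $Q\subset\Pi\setminus\{p_0\}$ be compact. There is a cell of modulus $1/2$ that blocks $Q$ and transmits $1$ to some $b>0$ on a compact neighborhood of $p_0$.*

*Proof.* For the sequence $h$ associated with $p_0$, put $B=\sup|h_k|$ and $t_k=(h_k,h_{k-1},h_{k-2})$, where $h_{-1}=h_{-2}=0$. We first choose $\tau$ such that $h_0,\dots,h_\tau>0$ and $t_\tau$ has three distinct entries. By (4), $\tau=1$ works unless $\mu(1+\alpha_0)=1$. In that case $h_1=h_0$ and $t_3=h_0(\mu(1-\alpha_0),\mu,1)$, so $\tau=3$ works.

We have $t_k\to0\ne t_\tau$. Also $t_k\ne t_\tau$ for $k\ne\tau$, since otherwise (4) would make $h$ eventually periodic and nonzero. So the compact set

$$Y=\big(Q\times[-B,B]^3\big)\cup\big(\{p_0\}\times\overline{\{t_k:k\ge0,\ k\ne\tau\}}\big)$$

does not contain $(p_0,t_\tau)$.

For $v=(v_0,v_1,v_2)$, define $M(p,v)\in\mathbb R^5$ by

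$$M_i(p,v)=d_0v_0^i+d_1v_1^i+d_2v_2^i,\qquad1\le i\le5,$$

where the superscripts are powers. Let $M^*=M(p_0,t_\tau)$. We claim that $M(p,v)=M^*$ implies $(p,v)=(p_0,t_\tau)$. The $M_i$ are the moments of the signed measure with weights $d_l$ at the points $v_l$, whose total mass is $1$. The difference of the two measures in question has at most six atoms, and its moments of orders $0,\dots,5$ vanish. By Vandermonde's determinant it is zero. The measure associated with $(p_0,t_\tau)$ has three distinct atoms with nonzero weights, and the ordering $d_0>d_2>d_1$ tells them apart. This proves the claim. Consequently $|M-M^*|\ge3\delta$ on $Y$ for some $\delta>0$.

Let $\phi$ be the projection of $\mathbb R$ onto $[-B,B]$. Take a polynomial $\pi(X)=\sum_{j=0}^N\pi_jX^j$ from Lemma 2.1(b) for $Q\cup\{p_0\}$. Use coordinates $z_0$ and $z_{i,j}$, for $1\le i\le5$ and $1\le j\le N$, and set

$$G_0=u,\qquad G_{i,1}=c\,\phi(z_0)^i,\qquad G_{i,j}=c\,z_{i,j-1}\quad(j\ge2),$$

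$$O_i(z)=\pi_0\phi(z_0)^i+\sum_{j=1}^N\pi_jc^{-j}z_{i,j},\qquad g(z)=b\,\psi\big(|O(z)-M^*|/\delta\big).$$

All these maps are Lipschitz. Choosing first $c>0$ and then $b>0$ small gives (C2) with $q=1/2$. Also $g(0)=0$, because $O(0)=M(p_0,0)$ and $(p_0,0)\in Y$.

Along any run from rest, the sequence $O_i(z^k)$ equals $\pi(h)*\phi(z_0)^i$. If $\pi$ is accurate enough, then for every input and every $p\in Q\cup\{p_0\}$,

$$\Big|O(z^k)-M\big(p,(\phi(z_0^k),\phi(z_0^{k-1}),\phi(z_0^{k-2}))\big)\Big|\le\delta/2.\tag{5}$$

At $p_0$, with the pulse $1$ at time $0$ as input, we have $z_0^k=h_k$. By (5), $|O(z^k)-M^*|$ is at most $\delta/2$ for $k=\tau$ and at least $5\delta/2$ otherwise. So Lemma 2.3 applies.

For $p\in Q$, (5) gives $|O(z^k)-M^*|\ge5\delta/2$ along every run of $G$ from rest. Consider a run of $G^\varepsilon$ with the same input and initial values of norm at most $\eta$. By Lemma 2.2, it changes the value of $O$ by at most $C(\eta\omega^k+\varepsilon)$, with constants independent of the input and of $p\in Q$. If $C\varepsilon\le\delta/4$, its output vanishes for large $k$, and for all $k$ when $C\eta\le\delta/4$. Thus $(G^\varepsilon,g)$ blocks $Q$. $\square$

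Given an amplifier, a filter, $b>0$ and an integer $L\ge1$, we call *relay of length $L$* the following series: the amplifier dilated by $b,2b,\dots,2^{L-1}b$, and then the filter dilated by $2^Lb$. The relay blocks the same set as the filter. On any set where both ingredients transmit, it transmits $b$ to a height proportional to $2^L$. For large $L$, a reduction makes this height any prescribed positive number.

### 2.4 Main results

We begin with the finite-dimensional statement, in which relays are arranged in a ring.

**Theorem 2.1** *Let $\beta\ge0$, and let $K\subset\Omega_\beta$ and $Q\subset[0,1]\times\,]0,\infty[$ be disjoint compact sets. There is a strongly monotone, Lipschitz, $\beta$-cocoercive operator $A$ on a finite-dimensional space, with $A(0)=0$, such that:*

(i) *for $(\alpha,\lambda)\in Q$, every sequence satisfying* (1) *converges linearly to $0$;*

(ii) *for $(\alpha,\lambda)\in K$, a nonempty open set of starting pairs generates bounded sequences that do not converge.*

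*Proof.* If $\beta=0$, compactness gives $K\subset\Omega_{\beta'}$ for some $\beta'>0$. So we may assume $\beta>0$, and we put $a=1/(2\beta)$. If $K=\emptyset$, take $A=aI$.

Let $p_0\in K$. Take a relay $(G,g)$ that blocks $Q$ and transmits $1$ to $1$, with some delay $\tau$, on a compact neighborhood $V\subset\Omega_\beta$ of $p_0$. Let $\eta$ be as in the definition of transmission. By Lemma 2.2 there is $k_0$ such that all the runs in that definition satisfy $|z^k|\le\eta$ for $k\ge k_0$. Choose $n\ge2$ with $n\tau\ge k_0+2$, and define

$$T(z_1,\dots,z_n)=\big(G(g(z_{i-1}),z_i)\big)_{1\le i\le n},\qquad z_0:=z_n.$$

Summing (C2) around the ring shows that $T$ is a strict contraction. Hence $a(I-T)$ is strongly monotone, Lipschitz and $\beta$-cocoercive. Each component of a solution of (2) is a run with bounded input, so all solutions are bounded.

If $p\in Q$, all the outputs are eventually zero, and hence so are all the inputs. By Lemma 2.2 the solution tends to $0$ geometrically.

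Let $p\in V$. For each $i$, take a run $z_i$ with arbitrary initial values of norm less than $\eta$, driven by unit pulses at times $0,n\tau,2n\tau,\dots$. By the choice of $n$ and induction, its output consists of unit pulses at times $\tau,\tau+n\tau,\dots$. Put $x_i^k=z_i^{k+(n-i)\tau}$. Modulo $n\tau$, the component $x_i$ receives its pulses at $k\equiv i\tau$ and emits them at $k\equiv(i+1)\tau$. Thus $x$ solves (2). It does not converge, since $g(x_1^k)$ takes each of the values $0$ and $1$ infinitely often. Because $d_2\ne0$, each step $(z^{k-2},z^{k-1})\mapsto(z^{k-1},z^k)$ of a run is a homeomorphism. The starting pairs so obtained therefore fill an open set.

Finally, cover $K$ by finitely many such sets $V$ and take the direct sum of the corresponding operators. $\square$

For example, with $\lambda=1$, the method may fail at $\alpha=0.4$ and converge linearly from all starting points whenever $\alpha\in[0,1]$ and $|\alpha-0.4|\ge10^{-6}$. To prescribe the divergence set exactly, we replace the ring by a tree whose filters become more selective with depth.

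**Theorem 2.2** *Let $H$ be separable and infinite-dimensional, let $\beta\ge0$, and let $E\subset[0,1[\,\times\,]0,\infty[$. The following are equivalent:*

(i) *$E=\mathcal D(A)$ for some $\beta$-cocoercive maximal monotone operator $A$ on $H$ that has a zero.*

(ii) *$E$ is an analytic subset of $\Omega_\beta$.*

*In that case $A$ can be chosen single-valued on its domain, with $S=\{0\}$, so that every sequence satisfying* (1) *converges linearly in norm when $(\alpha,\lambda)\notin E$, while some such sequence is unbounded when $(\alpha,\lambda)\in E$. If $E$ lies in a compact subset of $\Omega_\beta$, then $A$ can also be chosen strongly monotone and Lipschitz on $H$.*

*Proof.* Proposition 2.1 shows that (i) implies (ii). Assume (ii). If $E=\emptyset$, a small positive multiple of the identity will do, so let $E\ne\emptyset$.

**Step 1. Localization.** Every point of $\Omega_\beta$ has a neighborhood $U$ as in Lemma 2.4. Here we take $a=1/(2\beta)$ if $\beta>0$, and a sufficiently large $a\ge1$ if $\beta=0$. Cover $E$ by countably many such sets $U$, each meeting $E$. Use finitely many if $E$ lies in a compact subset of $\Omega_\beta$.

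For each $U$ we shall construct a strict contraction $T_U$ of a separable infinite-dimensional Hilbert space, with $T_U(0)=0$. Let $A$ be the Hilbert direct sum of the operators $a_U(I-T_U)$, defined wherever its value is square summable. The resolvents of the summands are nonexpansive and fix $0$, so $I+\lambda A$ is onto and $A$ is maximal monotone. It is $\beta$-cocoercive and its only zero is $0$. If the sum is finite, $A$ is strongly monotone and Lipschitz. We identify the sum space with $H$.

**Step 2. The tree.** Fix $U$, together with $a$, $q$, $s_0$ and its amplifier. Let $\tau$ be the delay of the amplifier, and choose $b$ so that its dilation by $b$ has threshold at least $1$. Choose $\kappa\in\,]0,1/2]$ with

$$q^2(1+\kappa)+2\kappa^2<1,\tag{6}$$

and put $R=2b/\kappa$.

For $n\ge1$ and $p_0\in U$, apply Lemma 2.5 to the set

$$\{p\in[0,1]\times[1/n,n]:\ |p-p_0|\ge1/n\}.\tag{7}$$

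By compactness we obtain a finite family of filters, indexed by $i\in I_n$, with centers $p_i$. They transmit on sets $V_i$ that cover $U$, and we may take $V_i$ inside the open ball $B(p_i,1/n)$. Let $\tau_i$ be their delays.

For $L$ at least some $L(i)$, the relay of length $L$ with filter $i$, suitably reduced, has modulus $q$ and threshold $1$, transmits $b$ to $R$ on $U\cap V_i$, and blocks its set (7) with tolerance $1$. Call this cell $\mathcal C(i,L)$.

Let $\Phi:\mathbb N^{\mathbb N}\to E\cap U$ be a continuous surjection. Write $\Phi[\sigma_1,\dots,\sigma_n]$ for the image of the set of sequences that begin with $\sigma_1,\dots,\sigma_n$. A *node of depth $n\ge1$* is a list

$$\nu=\big((\sigma_j,i_j,L_j,N_j)\big)_{1\le j\le n},\qquad\sigma_j\in\mathbb N,\quad i_j\in I_j,\quad L_j\ge L(i_j),\quad N_j\ge1,$$

with $L_j$ and $N_j$ integers, such that

$$\operatorname{dist}\big(p_{i_j},\Phi[\sigma_1,\dots,\sigma_j]\big)<1/j\qquad(1\le j\le n).\tag{8}$$

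Its *children* are the nodes of depth $n+1$ that extend it. There are countably many nodes.

The node $\nu$ carries two variables. The first is the state $z_\nu$ of the cell $(G_\nu,g_\nu)=\mathcal C(i_n,L_n)$. The second is a *selector*

$$w_\nu\in\bigoplus_{\nu'\text{ child of }\nu}\mathbb R^{N(\nu')},$$

where $N(\nu')$ is the last entry of $\nu'$. The selector decides which children receive the output of $\nu$.

Let $\Sigma$ act on each block $\mathbb R^N$ by $(y_1,\dots,y_N)\mapsto(0,y_1,\dots,y_{N-1})$. Let $P_r$ be the projection onto the closed ball of radius $r\ge0$ about $0$, so that $|P_rw-P_{r'}w'|\le|w-w'|+|r-r'|$. Put $\varrho(z)=\kappa(|z|-1)_+$. Nodes of depth $1$ have input $u_\nu=0$, and a child $\nu'$ of $\nu$ has input

$$u_{\nu'}=\min\Big\{b,\ \big(\kappa\,|(P_{g_\nu(z_\nu)}w_\nu)_{\nu'}|-b\big)_+\Big\}.\tag{9}$$

On the Hilbert sum of all these variables, define

$$T_U\big((z_\nu,w_\nu)_\nu\big)=\big(G_\nu(u_\nu,z_\nu),\ q\,\Sigma P_{\varrho(z_\nu)}w_\nu\big)_\nu.$$

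Write $\Delta$ for differences between two points of this space. For each $\nu$,

$$|\Delta G_\nu|^2\le|\Delta u_\nu|^2+q^2|\Delta z_\nu|^2-|\Delta g_\nu|^2,$$

$$|\Delta(q\Sigma P_{\varrho(z_\nu)}w_\nu)|^2\le q^2(1+\kappa)\big(|\Delta w_\nu|^2+\kappa|\Delta z_\nu|^2\big),$$

$$\sum_{\nu'\text{ child of }\nu}|\Delta u_{\nu'}|^2\le2\kappa^2\big(|\Delta w_\nu|^2+|\Delta g_\nu|^2\big).$$

Sum over $\nu$ and use (6) and $2\kappa^2\le1$. Since $T_U(0)=0$, this shows both that $T_U$ maps the space into itself and that it is a strict contraction. The construction of $A$ is complete.

**Step 3. Convergence for $p\notin E$.** Consider any sequence satisfying (1). We treat the nodes of all the sets $U$ together.

By induction on the depth, using Lemma 2.2 and (C3), each node has an input that is eventually zero, a state $z_\nu^k$ that tends to $0$, and an output that is eventually zero. At any given time, (9) is nonzero for only finitely many children of $\nu$, because $w_\nu^k$ is square summable. Say that $\nu$ *feeds* a child if the input of that child is not identically zero. Then each node feeds only finitely many children.

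The numbers $a_U$ are bounded away from zero. By Lemma 2.1(a) there is therefore $\eta\in\,]0,1]$, independent of $U$, such that free solutions with initial values of norm at most $\eta$ stay in the unit ball. Call $\nu$ *excited* if $\max(|z_\nu^{-2}|,|z_\nu^{-1}|)>\eta$. Only finitely many nodes are excited, since the starting points belong to $H$. Call $\nu$ *active* if it is excited or is fed by its parent.

If $\nu$ is not active, then by (C3) and uniqueness its run is free, stays in the unit ball and has zero output. So the parent of a fed node is active. Every active node is thus reached from an excited node by a path, possibly trivial, in which each node feeds the next.

Suppose that infinitely many nodes are active. By König's lemma there is an infinite path of this kind. It lies in the tree of a single $U$ and determines sequences $(\sigma_n)$ and $(i_n)$. For large $n$, its node of depth $n$ is not excited but has a nonzero output. Hence $p$ does not belong to the set (7) blocked by that node. As $p\in[0,1]\times[1/n,n]$ for large $n$, we get $|p-p_{i_n}|<1/n$. Then (8) gives

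$$\operatorname{dist}\big(p,\Phi[\sigma_1,\dots,\sigma_n]\big)<2/n.$$

By continuity of $\Phi$, it follows that $p=\Phi(\sigma)\in E$, a contradiction.

So only finitely many nodes are active. From some time on, therefore, all inputs vanish and all the $z_\nu^k$ lie in the unit ball. From that time every $T_U$ vanishes along the sequence, which is then free in each summand. By Lemma 2.1(a) it converges linearly to $0$ in $H$.

**Step 4. An unbounded sequence for $p\in E$.** Choose $U\ni p$, and set all the other summands to zero. Write $p=\Phi(\sigma)$ and choose $i_n\in I_n$ with $p\in V_{i_n}$. Then (8) holds. Put $N_1=1$. We choose $L_1,N_2,L_2,N_3,\dots$ in this order, which determines a branch $\nu_1,\nu_2,\dots$. Put

$$t_1=-1,\qquad t_{n+1}=t_n+L_n\tau+\tau_{i_n}.$$

Let $z_{\nu_n}$ be the response of its cell, from rest, to the pulse $b$ at time $t_n$. For $n=1$ this pulse only serves to fix the initial values. The output of $\nu_n$ is the pulse $R$ at time $t_{n+1}$. We claim that $L_n\ge n$ and $N_{n+1}$ can be chosen so that the equation

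$$D_pw^k=q\,\Sigma P_{\varrho(z_{\nu_n}^k)}w^k,\qquad k\ge0,\tag{10}$$

has a solution in $\mathbb R^{N_{n+1}}$ with

$$|w^{-2}|,\ |w^{-1}|\le2^{-n},\qquad|w^{t_{n+1}}|\ge R.\tag{11}$$

Put $\zeta=d_p(s_0)/q$, so that $|\zeta|<1$, and $R'=2R(1-|\zeta|^2)^{-1/2}$. The state of a cell does not vanish during transmission. By dilation, there are $c>0$ depending only on $p$, and $c'>0$ depending only on $p$ and $i_n$, such that

$$|z_{\nu_n}^k|\ge\begin{cases}c\,2^j&\text{if }t_n+j\tau\le k\le t_n+(j+1)\tau,\quad0\le j<L_n,\\ c'\,2^{L_n}&\text{if }t_n+L_n\tau\le k\le t_{n+1}.\end{cases}\tag{12}$$

Hence there is a time $t\ge0$, independent of $L_n$, such that for all large $L_n$,

$$\varrho(z_{\nu_n}^k)\ge R'\qquad(t\le k\le t_{n+1}).$$

Let $v=(\zeta^{N-1},\dots,\zeta,1)\in\mathbb C^N$, so that $|\Sigma v-\zeta v|=|\zeta|^N$, and put

$$y^k=2R\operatorname{Re}\big(s_0^{\,t_{n+1}-k}v\big),\qquad k\le t_{n+1}.$$

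Then $|y^{t_{n+1}}|\ge2R$ and $|y^k|\le R'|s_0|^{t_{n+1}-k}$. For $t\le k\le t_{n+1}$ the projection in (10) leaves $y^k$ unchanged. Since $d_p(s_0)=q\zeta$, the sequence $y$ satisfies (10) at these times up to an error of at most $2R|\zeta|^N$.

Because $d_2\ne0$, equation (10) can be solved backwards. Each backward step fixes $0$ and is Lipschitz on pairs, for the maximum of the two norms, with a constant $\Lambda$ depending only on $p$ and $a$. The equation can also be solved forwards, by the contraction principle, since $q<d_0$. Let $w$ be the solution that agrees with $y$ at times $t_{n+1}-1$ and $t_{n+1}$. Comparing $w$ with $y$ back to time $t-2$, and with $0$ before that, we obtain

$$\max(|w^{-2}|,|w^{-1}|)\le\Lambda^t\big(R'|s_0|^{t_{n+1}-t}+o(1)\big)\qquad\text{as }N\to\infty,\text{ with }L_n\text{ fixed}.$$

Choosing first $L_n$ and then $N_{n+1}=N$ large gives (11).

Let $w_{\nu_n}$ equal this solution in the block of $\nu_{n+1}$ and vanish in the other blocks. Set the variables of all nodes off the branch to zero. At each time $k$, only finitely many $z_{\nu_n}^k$ are nonzero. The selectors with $t_n>k$ have been free up to time $k$, so they have norm $O(2^{-n})$. The resulting point $x^k$ therefore belongs to $H$.

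By (9), (11) and $\kappa R=2b$, the input of $\nu_{n+1}$ is exactly the pulse $b$ at time $t_{n+1}$, and all inputs off the branch vanish. Hence $\{x^k\}$ satisfies (2). By (12), $\sup_k|x^k|\ge c\,2^{L_n-1}\ge c\,2^{n-1}$ for every $n$, so the sequence is unbounded. $\square$

For this operator, the summability condition $\sum\alpha|x^k-x^{k-1}|^2<\infty$ of [2] holds for all starting points exactly when $(\alpha,\lambda)\notin E$. Off $E$ it follows from linear convergence, and on $E$ it fails for the unbounded sequence by [2, Theorem 2.1]. The set of parameters for which that condition is automatic can thus be just as irregular.

Two questions are left open. Theorem 2.1 prescribes divergence sets in finite dimension only approximately, and we do not know exactly which sets occur in a given $\mathbb R^n$. Our filter also uses the discreteness of time, so the corresponding problem for the damping coefficient $\gamma$ in $\ddot x+\gamma\dot x+A(x)=0$ is not settled here.
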